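# Strong Duality for the Catching Up Criterion in Infinite Horizon Control Problems with Confinement and Tracking Properties

Claude

*Autonomous unpublished manuscript*

**Summary.** We construct a dual problem in the sense of Klötzler for the catching up criterion of Gale. Its variables are a constant and three smooth solutions of the Hamilton–Jacobi inequality, coupled by pointwise inequalities. We prove that there is no duality gap when the control set is compact and two conditions hold: competitive trajectories are bounded in a weighted norm (confinement), and bounded trajectories can be imitated from nearby states at small extra cost (tracking). For such problems the resulting sufficiency condition is also necessary. No convexity, autonomy, turnpike property or convergence of the objective is assumed. The main step is a uniformity theorem under the same conditions: time can be divided into blocks so that all competitors lead an optimal process by a given margin in a uniformly bounded number of blocks. In an undiscounted production-inventory model, three quadratic functions close a gap which two functions cannot close.

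## 1 Introduction

In undiscounted models of growth, production and resource use the objective integral usually diverges. Processes are then compared through their costs on long finite intervals, as proposed by von Weizsäcker [18], Gale [8] and Halkin [9]. We study Gale's catching up criterion, which many authors call overtaking optimality [5]. It allows a competitor to be ahead by any fixed margin, provided that this lead eventually ends. The time at which it ends depends on the competitor, and this makes the criterion hard to verify.

On a finite horizon the verification problem has a complete answer. Smooth solutions of the Hamilton–Jacobi inequality form the dual problem of Klötzler [11], and Vinter [17] proved that such functions recover the optimal value of the relaxed problem. For convergent infinite horizon objectives, duality and verification theorems are given in [7, 1].

For the catching up criterion less is known. The conditions of Mangasarian and Arrow [16] need concavity and a limit inequality along every competing trajectory. The conditions of Belyakov [2] are necessary as well as sufficient for linear problems, but they too must be tested against every competing control. Extremal fields were used by Blot and Hayek [3], and necessary transversality conditions were obtained by Khlopin [10]. Turnpike theory [4, 5, 19] establishes optimality when all good trajectories have the same asymptotic behaviour.

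Our starting point is the paper of Pickenhain and Lykina [14], who proposed to develop Klötzler's duality for the various infinite horizon criteria. For convergent integrals they obtain weak duality by working in weighted spaces, where the boundary term at infinity vanishes. Their condition for overtaking makes the candidate optimal on all long finite horizons with free endpoint. This excludes simple catching up optimal processes, because it often pays to run down the stock shortly before the horizon.

We show that the catching up criterion has an exact duality theory under the confinement and tracking conditions (A1), (A2) below. A process is then optimal if and only if, for every tolerance, it is certified by three smooth functions. The dual constraints make no reference to competing trajectories. To our knowledge, no necessary and sufficient condition of this kind was available for nonconvex, nonautonomous problems with divergent objective.

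Several ideas from other areas enter the proof. The uniformity theorem is a quantitative relative of the bounded rank argument of Kupferman and Vardi [12] for automata on infinite words. Total boundedness of value functions was used by Renault [15] for long-run averages, and repeated stopping is a standard device in gambling theory [13]. The two auxiliary dual functions play a role similar to that of strict subsolutions in Fathi and Siconolfi [6].

Section 2 states the problem, and section 3 gives the criterion and the assumptions. The dual problem and weak duality follow in section 4. The fifth section contains the uniformity theorem and a characterization of catching up optimality by slowly decaying densities. In the last section we prove strong duality, verify the assumptions for three classes of problems and discuss examples.

## 2 Problem Formulation

Let $\Omega=[0,\infty)$. The problem $(P_\infty)$ consists in minimizing, in the sense of section 3,

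$$\int_0^\infty f(t,x(t),u(t))\,\nu(t)\,dt \tag{1}$$

subject to

$$\dot x(t)=g(t,x(t),u(t)),\qquad u(t)\in U\quad\text{a.e.}, \tag{2}$$

$$x(0)=x_0\in\mathbb R^n. \tag{3}$$

Throughout, $U\subset\mathbb R^r$ is nonempty and compact. The functions $f,g,\partial_\xi f,\partial_\xi g$ are continuous in $(t,\xi,v)$, and

$$|g(t,\xi,v)|\le c(t)(1+|\xi|)$$

with $c$ continuous. The function $\nu$ is positive and continuous. It need not be integrable.

A *process* $p=(x_p,u_p)$ starting at $(t,\xi)$ is a solution of (2) on $[t,\infty)$ with measurable control and $x_p(t)=\xi$. It is *admissible* if it starts at $(0,x_0)$. The set of admissible processes is denoted by $\mathcal P$.

We fix a candidate $p^*=(x^*,u^*)\in\mathcal P$ and put

$$J_p(a,b)=\int_a^b f(t,x_p(t),u_p(t))\nu(t)\,dt,\qquad J^*(t)=J_{p^*}(0,t),$$

$$\Delta_p(a,b)=J_p(a,b)-J_{p^*}(a,b),\qquad \Delta_p(T)=\Delta_p(0,T).$$

The dual constraints will be imposed on the explicit tube

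$$X=\{(t,\xi)\in\Omega\times\mathbb R^n : |\xi|\le\varrho(t)\},\qquad \varrho(t)=(2+|x_0|)\exp\Big(\int_0^t c(s)\,ds\Big)-1 .$$

By Gronwall's inequality, a process starting in $X$ remains in $X$. We write $X[a,b]$ for the compact part of $X$ on which $a\le t\le b$.

## 3 Optimality Criterion and Assumptions

**Definition 1.** *The process $p^*$ is catching up optimal if $\liminf_{T\to\infty}\Delta_p(T)\ge0$ for every $p\in\mathcal P$.*

Equivalently, the primal value

$$\kappa=\inf_{p\in\mathcal P}\ \liminf_{T\to\infty}\Delta_p(T)\ \in[-\infty,0] \tag{4}$$

is zero. If (1) converges for all admissible processes, as a Lebesgue or an improper integral, this is ordinary optimality, i.e. criterion L1 of [14].

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$. The following two assumptions refer to one continuous weight $\lambda:\Omega\to(0,\infty)$, which may be chosen freely.

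**(A1) Confinement.** For every $R>0$ there is $R'$ such that, if a process $p$ satisfies $t\le R$, $|x_p(t)|\le R$ and $\Delta_p(t,T)\le R$, then $\lambda|x_p|\le R'$ on $[t,T]$.

**(A2) Tracking.** For every $R>0$ there are $\theta>0$ and a modulus $\omega$ with the following property. Let $t\ge0$, let $p$ be a process with $\lambda|x_p|\le R$ on $[t,t+\theta]$, and let $\lambda(t)|\xi|\le R$. Then some process $q$ starting at $(t,\xi)$ satisfies

$$J_q(t,T)\le J_p(t,T)+\omega\big(\lambda(t)|\xi-x_p(t)|\big)\qquad\text{for all }T\ge t+\theta .$$

In this situation we say that $q$ *tracks* $p$. Conditions on the data that imply (A1) and (A2) are given in section 6.3.

*Remark.* By (A1), only processes with $\lambda|x_p|$ bounded on $\Omega$ matter in (4). They belong to the weighted Sobolev and Lebesgue spaces of [14] whenever the density defining those spaces decays fast enough. Restricting the problem to such spaces does not change $\kappa$.

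## 4 Duality Theory

As in [14], let

$$H(t,\xi,v,\eta)=-f(t,\xi,v)+\frac{\langle\eta,g(t,\xi,v)\rangle}{\nu(t)},\qquad \mathcal H(t,\xi,\eta)=\max_{v\in U}H(t,\xi,v,\eta).$$

The Hamilton–Jacobi defect of a function $S$ is

$$\Lambda_S=\partial_tS+\nu\,\mathcal H(t,\xi,\partial_\xi S)=\max_{v\in U}\big\{\partial_tS+\langle\partial_\xi S,g\rangle-\nu f\big\}.$$

Let $Y$ be the set of functions that are $C^\infty$ in a neighbourhood of $X$ and satisfy $\Lambda_S\le0$ on $X$. Our dual problem is

$$(D_\infty)\qquad\text{maximize }-S_0(0,x_0)\quad\text{with respect to }(S_0,S_1,S_2,K)\in Y^3\times[0,\infty),$$

subject to the following boundary conditions.

- **(B1)** $S_0-J^*$ is bounded from below on $X$.
- **(B2)** For each $i\in\{1,2\}$ there are arbitrarily large $t$ such that $S_i(t,\xi)\ge S_0(t,\xi)$ for all $|\xi|\le\varrho(t)$.
- **(B3)** $S_0+K(2S_0-S_1-S_2)\ge J^*$ at all points of $X$ with sufficiently large $t$.

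The times in (B2) may be different for $i=1$ and $i=2$. We set $\sup\emptyset=-\infty$.

**Theorem 1.** *The weak duality relation $\kappa\ge\sup(D_\infty)$ holds. Assumptions (A1) and (A2) are not needed for this.*

*Proof.* Let $(S_0,S_1,S_2,K)$ be feasible and let $p\in\mathcal P$. Since $S_i\in Y$, the functions

$$D_i(T)=J_p(0,T)-S_i(T,x_p(T))$$

are nondecreasing. Let $d_i\in(-\infty,\infty]$ be their limits. We have

$$\Delta_p(T)=D_0(T)+S_0(T,x_p(T))-J^*(T). \tag{5}$$

If $d_0=\infty$, then $\Delta_p(T)\to\infty$ by (B1).

If $d_0<\infty$, then (B2) gives $d_1,d_2\le d_0$. By (5) and (B3), for large $T$,

$$\Delta_p(T)\ge D_0(T)+K\big(2D_0(T)-D_1(T)-D_2(T)\big).$$

Hence $\liminf_{T\to\infty}\Delta_p(T)\ge d_0\ge D_0(0)=-S_0(0,x_0)$. □

**Corollary 1.** *The process $p^*$ is catching up optimal if, for every $\varepsilon>0$, problem $(D_\infty)$ has a feasible point with $S_0(0,x_0)\le\varepsilon$.*

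*Remark.* Applied to $p^*$, the proof gives $d_0\le0$. If $S_0(0,x_0)\le\varepsilon$, the nonnegative function $\dot D_0=\nu(\mathcal H-H)-\Lambda_{S_0}$ therefore has integral at most $\varepsilon$ along $p^*$. Thus the conditions (M) and (HJ) of [14, Corollary 1] hold up to an integrated error $\varepsilon$.

*Remark.* Suppose that $K=0$ or $S_1=S_2$. Then (B2) and (B3) give arbitrarily large times $T$ at which $S_0(T,\cdot)\ge J^*(T)$ on the whole section of $X$. By (5),

$$-S_0(0,x_0)\le\limsup_{T\to\infty}\ \inf_{p\in\mathcal P}\Delta_p(T). \tag{6}$$

So with one or two functions the dual problem cannot improve on the finite horizon values.

## 5 Uniform Catching Up

We first bound the cost differences.

**Lemma 1.** *Assume (A1), (A2) and $\kappa>-\infty$. There are $C,\theta>0$ such that:*

1. *$\Delta_p(T)\ge-C$ for all $p\in\mathcal P$ and $T\ge0$;*
2. *the pairs $(\lambda(t)x_p(t),\Delta_p(t))$, taken over all $t\ge0$ and $p\in\mathcal P$ with $\Delta_p(T)\le0$ for some $T\ge t+\theta$, form a bounded set.*

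*Proof.* By (A1) there is $R_1$ such that $\lambda|x_p|\le R_1$ on $[0,T]$ whenever $p\in\mathcal P$ and $\Delta_p(T)\le0$. In particular $\lambda|x^*|\le R_1$ on $\Omega$. Take $\theta$ and $\omega$ from (A2) for $R_1$, and let $\omega_*=\omega(2R_1)$.

If $\Delta_p(T)\le0$, follow $p$ until time $T$ and then track $p^*$. This gives $\kappa\le\Delta_p(T)+\omega_*$. The first assertion follows with $C=\omega_*-\kappa+1$.

If $\Delta_p(T)\le0$ with $T\ge t+\theta$, follow $p^*$ until time $t$ and then track $p$. The first assertion gives $-C\le\Delta_p(T)-\Delta_p(t)+\omega_*$. Hence $\Delta_p(t)\le C+\omega_*$. □

By the definition of $\kappa$, each competitor eventually satisfies $\Delta_p>\kappa-\varepsilon$. There is in general no common time after which this holds. There is, however, a common bound on the number of exceptional periods.

**Theorem 2.** *Assume (A1), (A2) and $\kappa>-\infty$. For every $\varepsilon>0$ there are an integer $N$ and a nondecreasing function $\gamma$, with $\gamma(t)\ge t+\theta$, that have the following property. If $t_0=0$, $t_{k+1}\ge\gamma(t_k)$ and $I_k=[t_k,t_{k+1}]$, then*

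$$\#\Big\{k:\ \min_{T\in I_k}\Delta_p(T)\le\kappa-\varepsilon\Big\}\le N\qquad\text{for all }p\in\mathcal P. \tag{7}$$

*Proof.* We keep $R_1,\theta,\omega,C$ from Lemma 1. Let $\Gamma$ be the set of nondecreasing functions $\gamma:\Omega\to\Omega$ with $\gamma(t)\ge t+\theta$. For $p,q\in\mathcal P$ write $q\sim_tp$ if they coincide on $[0,t]$. For $l\ge1$ define

$$F_l^\gamma(t,p)=\min\Big\{0,\ \inf\ \max_{1\le i\le l}\Delta_q(T_i)\Big\},$$

where the infimum is taken over all $q\sim_tp$ and all times with $T_1\ge\gamma(t)$ and $T_{i+1}\ge\gamma(T_i)$. These numbers lie in $[-C,0]$ and are nondecreasing in $l$ and in $\gamma$. Put

$$F_l=\sup_{\gamma\in\Gamma}F_l^\gamma,\qquad F_\infty=\sup_lF_l .$$

*Step 1. For every $\delta>0$ there is $M$ such that, for each $t$, the set $\mathcal P$ splits into at most $M$ classes on which every $F_l^\gamma(t,\cdot)$ oscillates by at most $\delta$.*

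Call $p$ *live* at $t$ if some $q\sim_tp$ has $\Delta_q(T)\le0$ for some $T\ge t+\theta$. The processes that are not live form one class, on which all these functions vanish. For live $p,p'$ we claim that

$$F_l^\gamma(t,p')\le F_l^\gamma(t,p)+|\Delta_{p'}(t)-\Delta_p(t)|+\omega\big(\lambda(t)|x_{p'}(t)-x_p(t)|\big).$$

This is clear if $F_l^\gamma(t,p)=0$. Otherwise it suffices to consider $q\sim_tp$ and times with $\max_i\Delta_q(T_i)<0$. Then $\lambda|x_q|\le R_1$ on $[0,t+\theta]$, and also $\lambda(t)|x_{p'}(t)|\le R_1$. We can therefore continue $p'$ from time $t$ by tracking $q$, which proves the claim.

It remains to divide the bounded set of Lemma 1 into finitely many small cubes. The same oscillation bound then holds for each $F_l(t,\cdot)$.

*Step 2. For $t\le s$,*

$$F_l(t,p)=\inf\{F_l(s,q):q\sim_tp\}. \tag{8}$$

*Moreover, for all $l$ and $\delta>0$ there is $\gamma\in\Gamma$ such that*

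$$F_l^\gamma(t,p)\ge F_l(t,p)-\delta\qquad\text{for all }t\text{ and }p. \tag{9}$$

The inequality "$\le$" in (8) holds because $\gamma(s)\ge\gamma(t)$.

For the converse, apply Step 1 at time $s$ with $\delta/3$. For one member of each class choose an element of $\Gamma$ that attains the supremum defining $F_l$ up to $\delta/3$. The maximum $\gamma_s$ of these finitely many functions satisfies $F_l^{\gamma_s}(s,\cdot)\ge F_l(s,\cdot)-\delta$.

Whenever $\gamma\in\Gamma$ satisfies $\gamma(t)\ge\gamma_s(s)$ and $\gamma\ge\gamma_s$ on $[t,\infty)$, it follows that

$$F_l^\gamma(t,p)\ge\inf_{q\sim_tp}F_l^{\gamma_s}(s,q)\ge\inf_{q\sim_tp}F_l(s,q)-\delta .$$

The choice $\gamma=\max\{\gamma_s,\gamma_s(s)\}$ proves (8), since $\delta$ is arbitrary. The choice

$$\gamma(t)=\max\{\gamma_j(\lceil t\rceil):j=0,1,\dots,\lceil t\rceil\}$$

meets both requirements for every $t$, with $s=\lceil t\rceil$. This proves (9).

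*Step 3. $F_l\to F_\infty$ uniformly on $\Omega\times\mathcal P$.*

Otherwise there are $\delta>0$, integers $l_1<l_2<\dots$ and pairs $(s_i,p_i)$ with

$$F_{l_{i+1}}(s_i,p_i)>F_{l_i}(s_i,p_i)+3\delta .$$

Take $M$ from Step 1, an integer $m>MC/\delta$ and a time $s\ge s_1,\dots,s_m$. By (8), for each $i\le m$ there is $q_i\sim_{s_i}p_i$ with

$$F_{l_i}(s,q_i)+3\delta<F_{l_{i+1}}(s_i,p_i)\le F_{l_{i+1}}(s,q_i).$$

Thus all $m$ gaps appear at the single time $s$.

Choose one representative of each class at time $s$, and sum $F_l(s,\cdot)$ over the representatives. The sum lies in $[-MC,0]$, and every term is nondecreasing in $l$. Between $l_i$ and $l_{i+1}$, the term for the class of $q_i$ grows by at least $\delta$. Hence $m\delta\le MC$, a contradiction.

*Step 4. $F_\infty(0,p^*)\ge\kappa$.*

Let $a<0$ and $F_\infty(t,p)<a$. We show that there are $q\sim_tp$ and $T\ge t+\theta$ with

$$\Delta_q(T)<a,\qquad F_\infty(T,q)<a. \tag{10}$$

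Choose $\delta>0$ with $F_\infty(t,p)<a-2\delta$. By Step 3 there is $l$ with $F_\infty\le F_l+\delta$ everywhere. Take $\gamma$ as in (9).

Since $F_{l+1}^\gamma(t,p)<a-2\delta$, there are $q\sim_tp$ and times $T_1,\dots,T_{l+1}$, spaced according to $\gamma$, at which $\Delta_q<a-2\delta$. The last $l$ of these times show that $F_l^\gamma(T_1,q)<a-2\delta$. Hence (10) holds with $T=T_1$.

Now suppose that $F_\infty(0,p^*)<a<\kappa$. Apply (10) repeatedly. Each new process agrees with the previous one up to the last selected time, and these times tend to infinity. We obtain one admissible process with $\liminf\Delta\le a<\kappa$, contrary to (4).

*Conclusion.* Choose $l$ and $\gamma$ with $F_l^\gamma(0,p^*)>\kappa-\varepsilon$. If $T\in I_j$ and $T'\in I_{j'}$ with $j'\ge j+2$, then $T'\ge\gamma(t_{j+1})\ge\gamma(T)$. Also $T\ge\gamma(0)$ if $j\ge1$. The set in (7) therefore contains fewer than $l$ positive indices of each parity, and $N=2l$ suffices. □

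As a first consequence, catching up optimality can be expressed through ordinary optimality for weighted integrals.

**Corollary 2.** *Assume (A1) and (A2). The process $p^*$ is catching up optimal if and only if, for every $\varepsilon>0$, there are $\delta>0$ and times $0=t_0<t_1<\dots\to\infty$ such that*

$$\int_0^\infty f(t,x^*,u^*)\,\nu\mu\,dt\le\int_0^\infty f(t,x_p,u_p)\,\nu\mu\,dt+\varepsilon$$

*for all $p\in\mathcal P$ and all continuous, nonincreasing, compactly supported $\mu$ with $\mu(0)=1$ and $\mu(t_k)-\mu(t_{k+1})\le\delta$ for every $k$.*

*Proof.* By partial integration, the right-hand integral minus the left-hand one equals $\int\Delta_p\,d(-\mu)$.

If $\kappa=0$, Theorem 2 with $\varepsilon/2$ and Lemma 1 bound this from below by $-\varepsilon/2-NC\delta$. It remains to take $\delta$ small.

If $\kappa<0$, choose $p$ and $\varepsilon$ with $\liminf\Delta_p<-2\varepsilon$. For any partition, infinitely many blocks contain an interval on which $\Delta_p<-2\varepsilon$. Let $\mu$ decrease only on such intervals, and by at most $\delta$ in each block. Then the stated inequality fails. □

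## 6 Necessary and Sufficient Conditions

### 6.1 Auxiliary Result

A continuous function $\sigma$ on $X[a,b]$ will be called a *subsolution* if

$$\sigma(t',x_p(t'))-\sigma(t,x_p(t))\le J_p(t,t')$$

for all $a\le t\le t'\le b$ and all processes with $(t,x_p(t))\in X$. The next lemma turns subsolutions with downward jumps in time into elements of $Y$. The first part of its proof is a standard regularization.

**Lemma 2.** *Let $0=t_0<t_1<\dots\to\infty$. For each $k$ let $\sigma^k$ be a subsolution on $X[t_k,t_{k+1}]$, and suppose that $\sigma^{k+1}\le\sigma^k$ at $t=t_{k+1}$. For every $\delta>0$ there are $S^+,S^-\in Y$ such that, for all $k$,*

$$S^+\ge\sigma^k-\delta,\qquad S^-\le\sigma^k+\delta\qquad\text{on }X[t_k,t_{k+1}].$$

*In addition, $|S^\pm-\sigma^k|\le\delta$ at $t=(t_k+t_{k+1})/2$, and $|S^\pm-\sigma^0|\le\delta$ at $t=0$.*

*Proof.* We first show that a subsolution $\sigma$ on $X[a,b]$ is a uniform limit of functions $S\in C^\infty(\mathbb R^{1+n})$ with $\Lambda_S<0$ on $X[a,b]$.

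Let $\eta>0$, and let $\varphi$ be Lipschitz on $\mathbb R^{1+n}$ with $|\varphi-\sigma|\le\eta$ on $X[a,b]$. On $[a,b]\times\mathbb R^n$ put

$$\Sigma(t,\xi)=\sup\{\varphi(T,x_p(T))-J_p(t,T):\ x_p(t)=\xi,\ t\le T\le b\}.$$

The choice $T=t$ and the subsolution property give $|\Sigma-\sigma|\le\eta$ on $X[a,b]$. By Gronwall's inequality, the value function $\Sigma$ is locally Lipschitz. Concatenation with constant controls shows that $\Lambda_\Sigma\le0$ at all interior points of differentiability.

Compose $\Sigma$ in time with the increasing affine map of $[a-h,b+h]$ onto $[a,b]$, and mollify with radius $h/2$. Call the result $\Sigma_h$. The gradient of $\Sigma$ is locally bounded, and $g$ and $\nu f$ are uniformly continuous on compact sets. Hence $\Sigma_h\to\Sigma$ and $\Lambda_{\Sigma_h}\le o(1)$ uniformly on $X[a,b]$ as $h\to0$. For small $h$, the function $\Sigma_h-\eta(t-a)/(b-a)$ has negative defect on $X[a,b]$ and lies within $3\eta$ of $\sigma$. A cutoff extends it to $\mathbb R^{1+n}$.

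We can thus choose smooth functions $S^k$ with

$$\Lambda_{S^k}<0,\qquad |S^k-\sigma^k-2^{-k-1}\delta|<2^{-k-3}\delta\qquad\text{on }X[t_k,t_{k+1}].$$

Then $|S^k-\sigma^k|<\delta$ there, and $S^{k+1}<S^k$ at $t=t_{k+1}$. By continuity, the inequalities

$$S^{k+1}<S^k,\qquad \Lambda_{S^k}<0,\qquad \Lambda_{S^{k+1}}<0$$

hold on $X[t_{k+1}-h_k,t_{k+1}+h_k]$ for some $h_k>0$. We take $h_k$ smaller than half the length of either adjacent block.

On this set we pass from $S^k$ to $S^{k+1}$ by $S=\chi S^k+(1-\chi)S^{k+1}$, where $\chi(t)$ decreases smoothly from $1$ to $0$. Then

$$\Lambda_S\le\chi\Lambda_{S^k}+(1-\chi)\Lambda_{S^{k+1}}+\dot\chi\,(S^k-S^{k+1})<0 .$$

Placing every transition just after $t_{k+1}$ gives $S^+$. Placing every transition just before $t_{k+1}$ gives $S^-$. □

### 6.2 The Main Result on Strong Duality

**Theorem 3.** *Let the problem of section 2 satisfy (A1) and (A2). Then*

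$$\kappa=\sup(D_\infty). \tag{11}$$

*In particular, $p^*$ is catching up optimal if and only if, for every $\varepsilon>0$, there are $S_0,S_1,S_2\in Y$ and $K\ge0$ satisfying (B1)–(B3) and $S_0(0,x_0)\le\varepsilon$.*

*Proof.* By Theorem 1 we may assume $\kappa>-\infty$, and only "$\le$" has to be shown. Fix $\varepsilon>0$. Take $C$ from Lemma 1 and $N,\gamma$ from Theorem 2. Choose $\beta\in(0,1)$ with $NC(1-\beta)\le\varepsilon$.

*Step 1. Choice of the blocks.* We choose $t_0=0$ and $t_{k+1}\ge\gamma(t_k)$ so that the following holds for each $k$, with some modulus $\omega_k$.

> (P) Let $(t,\xi),(t,\xi')\in X[0,t_k]$. Let $p$ start at $(t,\xi)$ and satisfy $\Delta_p(t,T)\le C+1$ for some $T\ge t_{k+1}$. Then some $q$ starting at $(t,\xi')$ satisfies $\Delta_q(t,T)\le\Delta_p(t,T)+\omega_k(|\xi-\xi'|)$ for all $T\ge t_{k+1}$.

Given $t_k$, apply (A1) with $R=\max\{t_k,\varrho(t_k),C+1\}$. Enlarge the resulting $R'$ so that $\lambda\varrho\le R'$ on $[0,t_k]$. Let $\theta_k$ be the constant of (A2) for $R'$. Then $t_{k+1}=\max\{\gamma(t_k),t_k+\theta_k\}$ has the required property. As before, $I_k=[t_k,t_{k+1}]$.

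*Step 2. A repeated stopping problem.* Let $m\ge0$ and $(t,\xi)\in X[0,t_{m+1}]$. A *plan of order $m$* at $(t,\xi)$ consists of a process $p$ starting there, an integer $l\ge0$, times $t\le T_1\le\dots\le T_{l+1}$, and indices $j_1,\dots,j_l$ with

$$T_i\in I_{j_i},\qquad j_1\ge m,\qquad j_{i+1}\ge j_i+2 .$$

The last time $T_{l+1}$ is subject to no block condition. The cost of the plan is

$$\sum_{i=1}^l(1-\beta)\beta^{i-1}\Delta_p(t,T_i)+\beta^l\big(\Delta_p(t,T_{l+1})+C\big).$$

The weights in this expression sum to one. Let $V_m(t,\xi)$ be the infimum of the costs. The plan with $l=0$ and $T_1=t$ has every order, so

$$V_m\le V_{m+1}\le C. \tag{12}$$

Putting an arc of $p$ in front of a plan gives

$$V_m(t,x_p(t))\le\Delta_p(t,t')+V_m(t',x_p(t')),\qquad t\le t'\le t_{m+1}. \tag{13}$$

If the end of the added arc is also used as a new first time, we obtain

$$V_m(t,x_p(t))\le\Delta_p(t,T)+\beta V_{j+2}(T,x_p(T)),\qquad t\le T\in I_j,\quad j\ge m. \tag{14}$$

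Consider a plan at $(0,x_0)$. By (7), at most $N$ of the times $T_1,\dots,T_l$ satisfy $\Delta_p(T_i)\le\kappa-\varepsilon$. Each of these terms has weight at most $1-\beta$ and value at least $-C$. The last term of the cost is nonnegative. Therefore

$$V_0(0,x_0)\ge\kappa-\varepsilon-NC(1-\beta)\ge\kappa-2\varepsilon. \tag{15}$$

*Step 3. $V_m$ is finite and continuous on $X[0,t_{m+1}]$.* We claim that on this set

$$V_m(t,\xi')\le V_m(t,\xi)+\tilde\omega_m(|\xi-\xi'|) \tag{16}$$

with a modulus $\tilde\omega_m$. For the moment the value $-\infty$ is allowed.

First let $m\ge1$ and $t\le t_{m-1}$. By (12), only plans at $(t,\xi)$ of cost at most $C+1$ matter. There are two cases.

- If $T_1\ge t_m$, all times of the plan are at least $t_m$, and $\Delta_p(t,T_i)\le C+1$ for one of them. We keep the times and replace $p$ by the process given by (P) with $k=m-1$.
- If $T_1<t_m$, then $l=0$. We use the same control from $\xi'$ and apply Gronwall's inequality on $[0,t_m]$.

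This proves (16) for $t\le t_{m-1}$.

Now let $m\ge0$ and $t\le t_{m+1}$, and consider a plan of order $m$ at $(t,\xi)$. If it is also of order $m+2$, its cost is at least $V_{m+2}(t,\xi)$. The case already proved applies to $V_{m+2}$ at time $t$, and (12) gives the required estimate.

Otherwise $l\ge1$ and $j:=j_1\in\{m,m+1\}$. The cost of the plan is then at least

$$\Delta_p(t,T_1)+\beta V_{j+2}(T_1,x_p(T_1)).$$

Let $q$ start at $(t,\xi')$ with the control $u_p$. Since $T_1\le t_{m+2}$, the states and accumulated costs of $p$ and $q$ at $T_1$ differ by $O(|\xi-\xi'|)$, uniformly over all plans. Since $T_1\le t_{j+1}$, the case already proved applies to $V_{j+2}(T_1,\cdot)$. Inequality (14) for $q$ completes the proof of (16).

Applying (13) to $p^*$ gives $V_m(t,x^*(t))\ge V_m(0,x_0)\ge\kappa-2\varepsilon$. By (16), $V_m$ is finite everywhere.

Finally let $t<t'\le t_{m+1}$. Given a plan at $(t,\xi)$, restrict its process to $[t',\infty)$ and replace each $T_i$ by $\max\{T_i,t'\}$. If $i\le l$ and $T_i<t'$, then $j_i=m$ and $t'\in I_m$. We therefore obtain a plan of order $m$ at $(t',x_p(t'))$. Its cost and initial state differ from the original ones by $O(t'-t)$, uniformly. Together with (13) and (16), this proves joint continuity.

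*Step 4. Three nonsmooth dual functions.* Put $m_0(k)=k$. For $i=1,2$ let $m_i(k)$ be the least integer $\ge k$ that is congruent to $2i$ modulo $4$. Define

$$\sigma_i^k=J^*-V_{m_i(k)}\quad\text{on }X[t_k,t_{k+1}],\qquad i=0,1,2 .$$

These are subsolutions by (13) and Step 3. Each $m_i$ is nondecreasing, so (12) gives $\sigma_i^{k+1}\le\sigma_i^k$ at $t_{k+1}$. Moreover,

$$\sigma_0^k\ge J^*-C,\qquad\sigma_i^k=\sigma_0^k\quad\text{if }k\equiv2i\pmod4,\ i=1,2. \tag{17}$$

Both $m_1(k)$ and $m_2(k)$ are at least $k$, and one of them is at least $k+2$. With $K=\beta/(1-\beta)$ we obtain

$$\begin{aligned}\sigma_0^k+K(2\sigma_0^k-\sigma_1^k-\sigma_2^k)-J^*&\ge-V_k+K(V_{k+2}-V_k)\\&=\frac{\beta V_{k+2}-V_k}{1-\beta}\ \ge\ 0 .\end{aligned} \tag{18}$$

The last inequality is (14) with $T=t$ and $j=m=k$.

*Step 5. Smoothing.* Apply Lemma 2 to each family $(\sigma_i^k)_k$, obtaining $S_i^\pm\in Y$. Put

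$$S_0=S_0^++(1+8K)\delta,\qquad S_i=S_i^-+(3+8K)\delta\quad(i=1,2).$$

Condition (B1) follows from (17). By (17), condition (B2) holds at the midpoints of the blocks $I_k$ with $k\equiv2i\pmod 4$.

On $X[t_k,t_{k+1}]$ we have

$$S_0\ge\sigma_0^k+8K\delta,\qquad 2S_0-S_1-S_2\ge2\sigma_0^k-\sigma_1^k-\sigma_2^k-8\delta .$$

Hence (18) gives (B3), even on all of $X$. Finally, by (15),

$$-S_0(0,x_0)\ge V_0(0,x_0)-(2+8K)\delta\ge\kappa-3\varepsilon$$

for small $\delta$. Since $\varepsilon$ was arbitrary, (11) follows. □

*Remark.* The theorem does not assert that the supremum is attained, and the proof gives no explicit bounds for $K$ or for the times in (B2).

### 6.3 Problems Satisfying the Assumptions

Here we take $\lambda\equiv1$ and absorb $\nu$ into $f$. We assume that the growth function $c$ is constant. We also assume that, on every set $\Omega\times\{|\xi|\le R\}\times U$, the function $f$ is bounded, and Lipschitz in $(\xi,v)$ uniformly in $t$. Write $f^*(t)=f(t,x^*(t),u^*(t))$.

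The system is called *uniformly controllable* if for every $R$ there is $\theta_0(R)$ such that any two points of norm at most $R$ can be joined by a process on every interval of length $\theta_0(R)$.

**Corollary 3.** *Under the assumptions of this subsection, the conclusions of Theorem 3 hold in each of the following cases.*

*(a) For some $\alpha>0$, the system is contracting:*

$$\langle\xi-\xi',g(t,\xi,v)-g(t,\xi',v)\rangle\le-\alpha|\xi-\xi'|^2 .$$

*(b) The system is uniformly controllable, $x^*$ is bounded, $f\to\infty$ as $|\xi|\to\infty$ uniformly in $(t,v)$, and one of the following holds:*

- *(b1) $g$ is affine in $(\xi,v)$ and $U$ is convex;*
- *(b2) $g=g_0(t,\xi)+v$ with $\partial_\xi g_0$ bounded, and for some $\alpha>0$ we have $f\ge f^*+\alpha$ whenever $\operatorname{dist}(v,\partial U)\le\alpha$.*

*Proof.* If $\kappa=-\infty$, Theorem 1 gives the conclusions. So let $\kappa>-\infty$. We verify (A1) and (A2).

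*Case (a).* Every process satisfies $|x_p(s)|\le\max\{|x_p(t)|,c/\alpha\}$ for $s\ge t$, which gives (A1). Two trajectories with the same control approach each other exponentially. This gives (A2) with a linear modulus.

*Case (b), confinement.* Choose $R_0\ge\sup|x^*|$ such that $f\ge f^*+1$ for $|\xi|\ge R_0$. We claim that $\Delta_p(a,b)\ge-C_1$ for all processes and all intervals, with one constant $C_1$.

Since $f-f^*$ is bounded below, we may discard the part of $[a,b]$ before $\theta_0(R_0)$. Initial and final arcs outside the ball of radius $R_0$ have nonnegative relative cost and may also be discarded. If an arc remains, its endpoints lie in the ball. We insert it into $p^*$ by means of two steering arcs of bounded cost. The resulting admissible process shows that the relative cost of the arc is at least $\kappa$ minus a constant. This proves the claim.

Now let $R\ge R_0$, $|x_p(t)|\le R$ and $\Delta_p(t,T)\le R$. By the claim, every subinterval of $[t,T]$ on which $|x_p|>R$ has length at most $R+2C_1$. The growth bound for $g$ gives (A1).

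*Case (b), tracking.* It suffices to join $\xi$ to $x_p(t+\theta)$ at extra cost $O(|\xi-x_p(t)|)$, uniformly in $t$ and $p$, and then to follow $p$. We may assume $\xi\ne x_p(t)$ and $R\ge\sup|x^*|$.

In case (b1) put

$$\theta=\theta_0(3R),\qquad \tau=\frac{|\xi-x_p(t)|}{2R}\in(0,1],\qquad z=x_p(t)+\frac{\xi-x_p(t)}{\tau} .$$

Since $|z|\le3R$, some process $\tilde p$ joins $z$ to $x_p(t+\theta)$. The process $(1-\tau)p+\tau\tilde p$ has the required endpoints. Its state and control differ from those of $p$ by $O(\tau)$.

In case (b2) let $\theta>2\theta_0(R)$. Consider the detour that steers from $\xi$ to $x^*$, follows $x^*$, and then steers to $x_p(t+\theta)$. Its relative cost is at most a constant $C_2$ independent of $\theta$. Let $G$ be the set of times in $[t,t+\theta]$ at which $\operatorname{dist}(u_p,\partial U)>\alpha$.

If $G$ has measure less than $1$, then $\Delta_p(t,t+\theta)\ge\alpha(\theta-1)-C_3$, with $C_3$ independent of $\theta$. We fix $\theta$ so that this exceeds $C_2$. The detour then has no extra cost.

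If $G$ has measure at least $1$, take an absolutely continuous $\chi$ decreasing from $1$ to $0$ on $[t,t+\theta]$, with $|\dot\chi|\le1$ and $\dot\chi=0$ a.e. outside $G$. Let $\Phi_s$ be the flow from time $t$ to time $s$ under the control $u_p$. Put

$$x_q(s)=\Phi_s\big(x_p(t)+\chi(s)(\xi-x_p(t))\big).$$

This arc has the required endpoints and corresponds to the control

$$u_q=u_p+\dot\chi\,\partial\Phi_s\,(\xi-x_p(t)).$$

The control is changed only on $G$, and by at most $L|\xi-x_p(t)|$ with a uniform constant $L$. If $L|\xi-x_p(t)|\le\alpha$, it takes values in $U$ and the extra cost has the required order. For larger distances we use the detour, whose extra cost is bounded. □

### 6.4 Examples

Consider the production-inventory model of [14, section 6.3] without discounting and with unit cost coefficients. Let $x$ be the deviation of the inventory from its goal level, and let $u$ be production minus sales. Let $d\ne0$ be the constant sales rate minus the production goal. The problem reads

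$$\int_0^\infty\tfrac12\big(x^2+(u+d)^2\big)\,dt\to\min,\qquad\dot x=u,\quad x(0)=0,\quad|u|\le M,$$

where $M\ge|d|$. It belongs to case (b1). The candidate is $x^*=u^*=0$, so that $J^*(t)=d^2t/2$ and

$$\Delta_p(T)=\int_0^T\tfrac12(x_p^2+u_p^2)\,dt+d\,x_p(T).$$

This expression is minimized by $u(t)=-d\cosh t/\cosh T$, with value $-\tfrac12d^2\tanh T$. Hence $p^*$ is optimal on no finite horizon, and [14, Corollary 2] does not apply. By (6), every feasible point of $(D_\infty)$ with $K=0$ or $S_1=S_2$ has value at most $-d^2/2$.

Now use the quadratic ansatz of [14] three times:

$$S_i(t,\xi)=J^*(t)+\frac{d^2}{1+K}+d\,\xi+\tfrac12Q_i(t)\xi^2,$$

$$Q_0=\tfrac12,\qquad Q_1=\tfrac12\cos^2t,\qquad Q_2=\tfrac12\sin^2t .$$

Then

$$\Lambda_{S_i}\le\tfrac12(\dot Q_i+Q_i^2-1)\xi^2\le0 .$$

Condition (B1) is clear. Condition (B2) holds at $t=k\pi$ for $i=1$ and at $t=(k+\frac12)\pi$ for $i=2$. Condition (B3) holds because

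$$S_0+K(2S_0-S_1-S_2)-J^*=\frac1{1+K}\Big(d+\frac{1+K}{2}\,\xi\Big)^2 .$$

The dual values $-d^2/(1+K)$ tend to zero as $K\to\infty$, so $p^*$ is catching up optimal. In particular, the three functions in $(D_\infty)$ cannot be reduced to two by identifying $S_1$ and $S_2$.

Finally, the tracking condition cannot be omitted from Theorem 3. Let $\dot x=e^{-t}u$, $x_0=0$, $U=[0,1]$ and $u^*=0$. Let the running cost be the total time derivative of $-t^2xe^{-tx}$. Condition (A1) holds with $\lambda\equiv1$.

Every admissible trajectory is either zero or increases to a positive limit. Hence $\Delta_p(T)\to0$ for all $p\in\mathcal P$, and $\kappa=0$. For $T\ge2$, however, the state $1/T$ is reachable at time $T$ and gives $\Delta_p(T)=-T/e$. By (5) and (B1), a feasible point of $(D_\infty)$ would bound all $\Delta_p(T)$ from below. Therefore $\sup(D_\infty)=-\infty$.
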